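\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcP}{\mathcal{P}}

\begin{document}

\title{An Elementary Proof of the Bounded State Estimation Theorem for Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zafzouf, Nair and Farokhi. Three observable linear plants with bounded noise and strictly unstable eigenvalues are estimated over a memoryless two-user \textit{multiple access channel} (MAC), with one plant seen by both encoders. The theorem states that uniformly bounded errors require the vector of topological entropies to lie in the zero-error capacity region, and that they are achievable if it lies in the interior. We derive both statements from a single volume count: a maximal separated set of states is the message set in the necessity proof and the quantizer in the sufficiency proof. No information measure, Jordan form or data-rate theorem is used, and the resulting scheme does not need to know the noise bound.
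\end{abstract}

\section{Introduction}

An unstable plant amplifies uncertainty about its state, so a remote estimator must be supplied with new data at a sufficient rate. When several sensors share one medium, their transmissions interfere, and the rate available to each depends on the others. If the estimation error must remain bounded in the worst case, then even rare decoding errors cannot be disregarded. Zafzouf, Nair and Farokhi \cite{ZNF} found a tight condition under which such an estimator exists. The question addressed here is how little is needed to prove it.

\subsection{Shared Channels \& Zero-Error Capacity}

A \textit{multiple access channel} (MAC) produces one output from the simultaneous inputs of several users. We consider two users, each holding a private message, together with a common message known to both. The \textit{zero-error capacity region} $\mcC_0$, a multi-user version of Shannon's zero-error capacity \cite{Shannon}, is the closure of the set of rate triples at which all three messages can always be recovered. This region is hard to compute. Our argument uses only its definition.

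\subsection{Literature Overview}

Matveev and Savkin \cite{MS} showed that zero-error capacity governs bounded estimation over noisy point-to-point channels. Nair \cite{Nair} obtained a corresponding result through nonstochastic information, and Saberi \textit{et al.} \cite{Saberi} extended it to finite-state channels. The principle that a bounded-error estimator conceals a zero-error code belongs to this line of work.

The MAC theorem was announced in \cite{ZN} and appears as Theorem 3 of \cite{ZNF}. Its necessity proof bounds nonstochastic information from below by means of the real Jordan form, asymptotics of singular values and overlap partitions. It then passes to $\mcC_0$ through a conditioning lemma, a conditional data processing inequality and a multi-letter characterization of the region. Its sufficiency proof uses Luenberger observers and takes the quantizers from the data-rate theorem of Tatikonda and Mitter \cite{TM}.

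The ingredients of our proof are classical. Counting separated sets by volume goes back at least to Bowen \cite{Bowen}, and separated and spanning sets have been used for estimation over digital channels in, e.g., \cite{Savkin,KY}. Quantizers that zoom out after an overflow were developed by Brockett and Liberzon \cite{BL}. They were adapted to disturbances of unknown size in \cite{LN,SL,ZY}, where the goal of input-to-state stability calls for alternating stages of zooming out and zooming in. For bounded errors one never has to zoom in, and the analysis reduces to a single inductive inequality.

\subsection{Overview of Main Result}

Consider three observable linear time-invariant (LTI) plants with bounded noise and strictly unstable eigenvalues. Plant 0 is seen by both encoders of a memoryless MAC, and each encoder also sees one private plant. Let $h$ be the vector of topological entropies. We prove the theorem of \cite{ZNF} in full: $h\in\mcC_0$ is necessary for uniformly bounded errors, and $h\in\mathrm{int}(\mcC_0)$ is sufficient.

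The proof rests on one observation. If $A$ is a plant matrix and $\BB$ is the unit cube, then a maximal separated subset of $A^n\BB$ has $|\det A|^n$ points, up to constant factors. This is used twice.

\textbf{(1)} Because the points are separated, any estimator with bounded error distinguishes them. The given encoders and estimator therefore already form a zero-error code, whose rate tends to $h$.

\textbf{(2)} Because the set is maximal, it covers $A^n\BB$. With one overflow symbol added, it is the alphabet of a quantizer whose rate also tends to $h$.

Beyond linear algebra and the scaling of volume under linear maps, the proof of the theorem invokes no outside result. The characterization of $\mcC_0$ by nonstochastic information, which is a separate contribution of \cite{ZNF}, is neither used nor reproved.

\subsection{Structure of the Paper}

Section \ref{sec:prelim} states two lemmas, whose proofs are in the appendices. Section \ref{sec:mac} defines the channel and its zero-error capacity region. The theorem is stated and proved in Section \ref{sec:est}, where we also show how to drop the assumption on the eigenvalues. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} concludes.

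\subsection{Notation}

We write $\|\cdot\|$ for the max-norm and the matrix norm it induces, and $\BB$ for its closed unit ball in the relevant dimension. Sums of sets are Minkowski sums, and $|\mcP|$ is the cardinality of $\mcP$. A segment of a signal is written $Y(0:k)$ or $z_{0:j}$. Logarithms are in base 2.

\section{Preliminaries on Packing and Tracking}
\label{sec:prelim}

The first lemma is the volume count.

\begin{lemma}[Packing]\label{lem:pack}
Let every eigenvalue of $A\in\RR^{d\times d}$ have magnitude greater than 1, and let $\rho>0$. There are finite sets $\mcP_n\subseteq A^n\BB$, $n\geq1$, such that
\begin{itemize}
\item[i)] $\|p-p'\|>\rho$ for all distinct $p,p'\in\mcP_n$,
\item[ii)] $A^n\BB\subseteq\mcP_n+\rho\BB$,
\item[iii)] $\frac1n\log|\mcP_n|\to\log|\det A|$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:pack}.
\end{proof}

The second lemma turns a covering into a quantizer that tolerates disturbances of any bounded size.

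\begin{lemma}[Tracking]\label{lem:track}
Let $F\in\RR^{d\times d}$, and let $\mcP$ be a finite set with $F\BB\subseteq\mcP+\frac12\BB$. There is a deterministic rule that assigns to each sequence $z_0,z_1,\ldots\in\RR^d$ symbols $\sigma_j\in\mcP\cup\{*\}$ and estimates $c_j\in\RR^d$ such that
\begin{itemize}
\item[i)] $\sigma_j$ is a function of $z_{0:j}$, $c_j$ is a function of $\sigma_{0:j-1}$, and $c_0=0$;
\item[ii)] for every $D\geq1$, if $\|z_0\|\leq D$ and $\|z_{j+1}-Fz_j\|\leq D$ for all $j$, then
\[
\sup_{j\geq0}\|z_j-c_j\|\leq\Delta(D):=(2\|F\|+2)^{\lceil\log 2D\rceil}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:track}.
\end{proof}

\section{Error-Free Communication over a Two-User MAC}
\label{sec:mac}

A stationary memoryless MAC with inputs $S_1(k)\in\mathcal{S}_1$ and $S_2(k)\in\mathcal{S}_2$ has the output
\begin{equation}\label{eq:mac}
Q(k)=f(S_1(k),S_2(k),Z(k))\in\mathcal{Q},
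\end{equation}
where $f$ is fixed and the channel noise may be any sequence in a fixed set $\mathcal{Z}$.

\begin{definition}[Zero-Error Code]
A zero-error code of block-length $n$ consists of nonempty finite message sets $\mcM_0,\mcM_1,\mcM_2$, encoders $\mcM_0\times\mcM_\ell\to\mathcal{S}_\ell^n$ for $\ell\in\{1,2\}$, and a decoder $\mathcal{Q}^n\to\mcM_0\times\mcM_1\times\mcM_2$ that returns the transmitted messages for every message triple and every channel noise sequence. Its rate is the triple $R$ with $R_i=\frac1n\log|\mcM_i|$.
\end{definition}

As in \cite{ZNF}, $\mcC_{0,n}$ is the set of rates of such codes, and
\begin{equation}\label{eq:C0}
\mcC_0:=\overline{\bigcup_{n\geq1}\mcC_{0,n}}.
\end{equation}
Using a zero-error code $t$ times in succession gives a zero-error code of the same rate and $t$ times the block-length.

\section{Distributed State Estimation over the MAC}
\label{sec:est}

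\subsection{Problem Formulation}

For $i\in\{0,1,2\}$ and $k\geq0$, Plant $i$ obeys
\begin{subequations}\label{eq:plant}
\begin{align}
X_i(k+1)&=A_iX_i(k)+V_i(k)\in\RR^{d_i},\\
Y_i(k)&=C_iX_i(k)+W_i(k).
\end{align}
\end{subequations}
Symbols without a plant index, such as $X$, $V$ and $W$, denote the stacked vectors. The inputs to the channel \eqref{eq:mac} and the state estimate are
\begin{align}
S_\ell(k)&=\gamma_\ell(k,Y_0(0:k),Y_\ell(0:k)),\quad \ell\in\{1,2\},\label{eq:enc}\\
\hat X(k)&=\delta(k,Q(0:k)),\qquad \hat X(0)=0.\label{eq:dec}
\end{align}
The estimation error is $E(k):=X(k)-\hat X(k)$.

\begin{definition}[Uniformly Bounded Errors \cite{ZNF}]\label{def:ub}
The tuple $(\gamma_1,\gamma_2,\delta)$ yields uniformly bounded errors if, for any uniformly bounded ranges of $V(k)$ and $W(k)$, there is $l>0$ with the following property. Whenever the range of $X(0)$ is contained in $l\BB$, the supremum of $\|E(k)\|$ over all $k$ and all realizations is finite.
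\end{definition}

The assumptions are those of \cite{ZNF}, with the meaning of unrelatedness spelled out.
\begin{itemize}
\item[\textbf{A1:}] $(C_i,A_i)$ is observable for each $i$.
\item[\textbf{A2:}] $V(k)$ and $W(k)$ are bounded, uniformly in $k$.
\item[\textbf{A3:}] The initial states and noise terms are mutually unrelated: every combination of values from their ranges can occur.
\item[\textbf{A4:}] The channel noise is unrelated with these: every channel noise sequence can accompany every such combination.
\item[\textbf{A5:}] All eigenvalues of each $A_i$ have magnitude greater than 1.
\item[\textbf{A6:}] $V=0$, $W=0$ is a possible noise realization.
\end{itemize}

\subsection{Main Result}

The \textit{topological entropy} $h_i$ is the sum of $\log|\lambda|$ over the eigenvalues $\lambda$ of $A_i$ with $|\lambda|>1$, counted with multiplicity. Under \textbf{(A5)}, $h_i=\log|\det A_i|$. Let $h:=(h_0,h_1,h_2)$.

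\begin{theorem}[{\cite[Thm.~3]{ZNF}}]\label{thm:main}
Let the plants \eqref{eq:plant} be coded and estimated as in \eqref{eq:enc}--\eqref{eq:dec} over the MAC \eqref{eq:mac}, and assume (A1)--(A6).
\begin{itemize}
\item[a)] If some tuple $(\gamma_1,\gamma_2,\delta)$ yields uniformly bounded errors, then $h\in\mcC_0$.
\item[b)] If $h\in\mathrm{int}(\mcC_0)$, then some tuple $(\gamma_1,\gamma_2,\delta)$ yields uniformly bounded errors.
\end{itemize}
\end{theorem}

\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\begin{remark}
The proof of a) uses only noise-free plant trajectories. The tuple constructed for b) works simultaneously for all bounds on the noise and the initial state. Hence the theorem holds whether or not the designer is told these bounds. As in \cite{ZNF}, sufficiency is not asserted on the boundary of $\mcC_0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
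\label{sec:proof}

\subsubsection{Necessity Proof}

By Definition \ref{def:ub} and \textbf{(A3)}, \textbf{(A4)}, \textbf{(A6)}, there are $l,\xi>0$ such that, when $V=0$ and $W=0$,
\begin{equation}\label{eq:xi}
\|E(k)\|\leq\xi
\end{equation}
for every $k$, every $X(0)\in l\BB$ and every channel noise sequence. Let $\mcP_{i,n}$ be the sets of Lemma \ref{lem:pack} for $A_i$ and $\rho=2\xi/l$. We construct a code of block-length $n+1$ with these as its message sets.

To each message $p_i\in\mcP_{i,n}\subseteq A_i^n\BB$, assign an initial state $x_i\in l\BB$ with $A_i^nx_i=lp_i$. User $\ell$ knows $p_0$ and $p_\ell$. It computes the noise-free outputs $C_iA_i^kx_i$ for $i\in\{0,\ell\}$ and $0\leq k\leq n$, feeds them to $\gamma_\ell$, and transmits the resulting $n+1$ symbols.

The receiver computes $\hat X(n)=\delta(n,Q(0:n))$. Since $(x_0,x_1,x_2)\in l\BB$, inequality \eqref{eq:xi} gives
\[
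\|\hat X_i(n)-lp_i\|\leq\xi,\qquad i\in\{0,1,2\},
\]
whatever the channel noise. Distinct points of $l\mcP_{i,n}$ are more than $2\xi$ apart, so this determines $p_i$. The code therefore has zero error. Its rates $\frac1{n+1}\log|\mcP_{i,n}|$ tend to $h_i$ by Lemma \ref{lem:pack}, and $\mcC_0$ is closed. Thus $h\in\mcC_0$. \hfill$\Box$

\subsubsection{Sufficiency Proof}

Since $h$ is an interior point, $h+(\epsilon,\epsilon,\epsilon)\in\mcC_0$ for some $\epsilon>0$. By \eqref{eq:C0}, some zero-error code has $R_i>h_i$ for all $i$. Now let $\mcP_{i,n}$ be the sets of Lemma \ref{lem:pack} for $A_i$ and $\rho=\frac12$. Repeating the code sufficiently often, we obtain a block-length $n\geq\max_id_i$ for which
\[
|\mcP_{i,n}|+1\leq2^{nR_i},\qquad i\in\{0,1,2\}.
\]
We may therefore regard $\mcP_{i,n}\cup\{*\}$ as a subset of the $i$-th message set. The times $jn,\ldots,jn+n-1$ will be called block $j$. Let $b$ be any bound on $\|X(0)\|$, $\|V(k)\|$ and $\|W(k)\|$. It enters the analysis, but not the construction.

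\paragraph{Sampling}
By \textbf{(A1)} and $n\geq d_i$, the matrix obtained by stacking $C_i,C_iA_i,\ldots,C_iA_i^{n-1}$ has a left inverse. Apply it to the stacked outputs of Plant $i$ in block $j$, and call the result $z_{i,j}$. Without noise, $z_{i,j}=X_i(jn)$. By linearity, for $0\leq s<2n$, the vector $X_i(jn+s)-A_i^sz_{i,j}$ is thus a linear function of the noise in blocks $j$ and $j+1$, with coefficients independent of $j$. Hence there is a constant $K$, independent of $j$ and $b$, such that
\begin{equation}\label{eq:sample}
\|X_i(jn+s)-A_i^sz_{i,j}\|\leq Kb,\qquad 0\leq s<2n.
\end{equation}
The cases $s=0$ and $s=n$ give
\[
\|z_{i,0}\|\leq(K+1)b,\qquad \|z_{i,j+1}-A_i^nz_{i,j}\|\leq2Kb.
\]
Apply Lemma \ref{lem:track} with $F=A_i^n$ and $\mcP=\mcP_{i,n}$. It yields symbols $\sigma_{i,j}$ and estimates $c_{i,j}$ with $\|z_{i,j}-c_{i,j}\|\leq\Delta_i(D)$, where $D=(2K+1)b+1$.

\paragraph{Coding and Estimation}
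At the end of block $j$, encoder $\ell$ knows $\sigma_{0,j}$ and $\sigma_{\ell,j}$. Both encoders obtain the same $\sigma_{0,j}$, since it is a function of the outputs of Plant 0 alone. They transmit these symbols during block $j+1$ using the zero-error code, and they send arbitrary fixed inputs during block 0.

By the end of block $j$, the receiver has decoded the symbols with indices below $j$, and so it knows $c_{i,j}$. It sets $\hat X_i(k)=0$ in block 0, and
\[
\hat X_i(jn+s):=A_i^sc_{i,j},\qquad n\leq s<2n,
\]
in block $j+1$. Because $c_{i,0}=0$, this formula also holds for $j=0$ and $0\leq s<n$. By \eqref{eq:sample}, at every time $k$,
\[
\|E_i(k)\|\leq Kb+\Delta_i(D)\max_{0\leq s<2n}\|A_i^s\|.
\]
The right-hand side depends neither on $k$ nor on the realization, so the errors are uniformly bounded. \hfill$\Box$

\subsection{Generality of the Argument}
\label{sec:general}

Assumption \textbf{(A5)} entered the proof only through Lemma \ref{lem:pack}. It can be removed at the cost of one citation.

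\begin{lemma}\label{lem:general}
Lemma \ref{lem:pack} holds for every $A\in\RR^{d\times d}$ if the limit in iii) is replaced by the topological entropy of $A$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

Consequently, Theorem \ref{thm:main} remains true without \textbf{(A5)}, by the same proof. This covers eigenvalues on the unit circle, which are excluded in \cite{ZNF} although admitted in the statement announced in \cite{ZN}.

\section{Example: The Binary Adder Channel}
\label{sec:example}

Let $Q(k)=S_1(k)+S_2(k)$ with inputs in $\{0,1\}$. As in the first scenario of \cite{ZNF}, take no common plant and two scalar plants with $A_1=2^{0.15}$, $A_2=2^{0.18}$ and $C_1=C_2=1$. The well-known codebooks $\{00,11\}$ and $\{00,01,10\}$ have six distinct sums, so they form a zero-error code. Three repetitions give $n=6$, with 8 and 27 messages.

Since $A_1^6<2$ and $A_2^6<5/2$, Lemma \ref{lem:track} applies with the sets $\{\pm\frac12,\pm\frac32\}$ and $\{0,\pm1,\pm2\}$. With the overflow symbol included, the users need 5 and 6 messages. The construction of Section \ref{sec:proof} therefore keeps both errors bounded for every bounded noise and initial state.

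\section{Conclusion}
\label{sec:conclusion}

Under (A1)--(A6), we proved that $h\in\mcC_0$ is necessary and $h\in\mathrm{int}(\mcC_0)$ is sufficient for uniformly bounded estimation over a two-user MAC. The two directions correspond to the packing and covering properties of the same kind of set. The argument does not decide which boundary points of $\mcC_0$ admit bounded errors, nor does it compute $\mcC_0$ for any particular channel.

\appendices

\section{Proof of Lemma \ref{lem:pack}}
\label{app:pack}

Since $A^{-n}\to0$, the constant $\kappa:=\sup_n\|A^{-n}\|$ is finite, and $\BB\subseteq\kappa A^n\BB$. If $\mcP\subseteq A^n\BB$ satisfies i), then the cubes $p+\frac\rho2\BB$, $p\in\mcP$, are disjoint and contained in $(1+\frac{\rho\kappa}2)A^n\BB$. Comparing volumes,
\[
|\mcP|\leq(2/\rho+\kappa)^d\,|\det A|^n.
\]
Let $\mcP_n$ be such a set of largest cardinality. No point of $A^n\BB$ can be added to it, which is ii). Comparing volumes in ii),
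\[
|\mcP_n|\geq\rho^{-d}\,|\det A|^n.
\]
The two bounds give iii). \hfill$\Box$

\section{Proof of Lemma \ref{lem:track}}
\label{app:track}

Put $G:=\|F\|+1$ and $c_0:=0$. Let $m_j$ be the number of overflow symbols $*$ among $\sigma_{0:j-1}$, and write $r_j:=(2G)^{m_j}$ and $e_j:=z_j-c_j$. Fix an ordering of $\mcP$. The rule is as follows.
\begin{itemize}
\item If $\|e_j\|\leq r_j$, let $\sigma_j$ be the first $p\in\mcP$ with $\|Fe_j-r_jp\|\leq r_j/2$, and set $c_{j+1}:=Fc_j+r_j\sigma_j$. Such a $p$ exists because $F\BB\subseteq\mcP+\frac12\BB$.
\item Otherwise, set $\sigma_j:=*$ and $c_{j+1}:=Fc_j$.
\end{itemize}
Property i) is immediate. For ii), we show by induction that
\begin{equation}\label{eq:inv}
\|e_j\|\leq r_j/2+DG^{m_j}.
\end{equation}
This holds for $j=0$. If $\sigma_j\neq*$, then $r_{j+1}=r_j$ and $\|e_{j+1}\|\leq r_j/2+D$. If $\sigma_j=*$, then $m_{j+1}=m_j+1$ and
\[
\|e_{j+1}\|\leq\|F\|\big(r_j/2+DG^{m_j}\big)+D\leq r_{j+1}/2+DG^{m_j+1}.
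\]
In both cases \eqref{eq:inv} holds for $j+1$.

Let $\mu:=\lceil\log2D\rceil$, so that $DG^\mu\leq(2G)^\mu/2$. If $m_j=\mu$, then \eqref{eq:inv} gives $\|e_j\|\leq r_j$, and no overflow occurs. Hence $m_j\leq\mu$ for all $j$, and \eqref{eq:inv} gives $\|e_j\|\leq(2G)^\mu$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:general}}
\label{app:general}

This appendix is not needed for Theorem \ref{thm:main}. Let $s_1(n)\geq\cdots\geq s_d(n)$ be the singular values of $A^n$, and order the eigenvalues of $A$ so that $|\lambda_1|\geq\cdots\geq|\lambda_d|$. Yamamoto's theorem \cite{Yam} states that $s_q(n)^{1/n}\to|\lambda_q|$ for each $q$.

As $A^n\BB$ is bounded, it has a largest subset $\mcP_n$ satisfying i), and ii) follows as before. The cubes $p+\frac\rho2\BB$ are disjoint subsets of $\mathcal{K}_n:=A^n\BB+\rho\BB$, while the cubes $p+2\rho\BB$ cover $\mathcal{K}_n$. Thus $\log|\mcP_n|=\log\mathrm{vol}(\mathcal{K}_n)+O(1)$.

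Let $\mathbf{U}$ be the Euclidean unit ball, and let $\mathcal{E}_n$ be the ellipsoid with semi-axes $\max\{1,s_q(n)\}$ along the left singular vectors of $A^n$. Then $\mathcal{E}_n\subseteq A^n\mathbf{U}+\mathbf{U}\subseteq2\mathcal{E}_n$. The first inclusion follows by splitting the coordinates according to whether $s_q(n)\geq1$, and the second holds because both summands lie in $\mathcal{E}_n$. Since $\mathbf{U}\subseteq\BB\subseteq\sqrt d\,\mathbf{U}$, the set $\mathcal{K}_n$ lies between two fixed positive multiples of $\mathcal{E}_n$. Therefore
\[
\log|\mcP_n|=\sum_{q=1}^d\log\max\{1,s_q(n)\}+O(1).
\]
Dividing by $n$ and applying Yamamoto's theorem gives the claim. \hfill$\Box$

\end{document}
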